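\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Diversity pulls replicator dynamics toward\\ the reward share of a social norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tessone, S\'anchez and Schweitzer reported that diverse sensitivities to a social sanction help a population follow weak changes of a norm. They conjectured that similar mechanisms operate under logit and replicator dynamics. We analyze imitation in well-mixed populations with two actions, bounded sensitivities, and initial actions independent of sensitivity. A share $\lambda$ of the incentive is a reward and the rest is a sanction. Best responses do not depend on $\lambda$, but the effect of diversity does. For every monotone pairwise imitation rule and every signal, mean-field cooperation under pure sanctions never exceeds its value for continually redrawn sensitivities, and under pure rewards it never falls below that value. For the Fermi rule this ordering holds stochastically in every finite population. For replicator dynamics, diversity adds a force that always points to the cooperation level $\lambda$. With positive noise and a norm strength bounded away from zero, long-run cooperation tends to $\lambda$ as diversity grows. In the replicator rate equations, a subthreshold signal cannot switch the population back and forth if $\lambda=0$, the case originally studied, or if $\lambda=1$. For every $0<\lambda<1$ there are parameters for which it can, around a locally stable state whose weak-signal resonance curve we obtain exactly. For $\lambda=1/2$, near the onset of bistability, we recover the conjectured double-well mechanism.
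\end{abstract}

\section{Introduction}

A collective effect found in a model of society is convincing to the extent that it survives a change in how the agents learn. Two kinds of learning dominate the literature. Agents either evaluate their own options, as in logit dynamics, or copy others who do better, as in replicator dynamics. This paper asks whether individual diversity has the same consequences in both cases.

Diversity-induced resonance was discovered in coupled bistable and excitable units \cite{tessone06}. Quenched disorder lowers the barrier between two collective states, so a signal too weak to move identical units can drive diverse units back and forth. Tessone, S\'anchez and Schweitzer \cite{tss} studied this effect in an economic model of norms \cite{spichtig}, where agents differ in their sensitivity to a sanction on free-riding. They explained it for logit dynamics by a closed mean-field equation. They found the replicator equations intractable and, from simulations, conjectured a similar mechanism there.

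The difficulty is that the fraction of cooperators obeys no closed equation. Under best response, permanent payoff differences can be replaced by transient noise \cite{ely}. Zusai \cite{zusai} discusses the failure of this reduction for payoff-sensitive switching rates, and gives sufficient conditions for critical masses when agents optimize their own payoffs. For imitation across two types, Hedlund and Oyarzun \cite{hedlund} proved that long-run choices are inefficient. In the Moran process, heterogeneous background fitness suppresses selection \cite{hauser}. Closest in spirit to our work, Kaveh, McAvoy and Nowak \cite{kaveh} found that heterogeneity of the mutant and of the resident affect fixation differently. Their explicit general formulas concern constant fitness in the limit of large populations.

We obtain comparisons of entire trajectories, for frequency-dependent payoffs and arbitrary signals. The decisive parameter is the share $\lambda$ of the incentive that takes the form of a reward. It has no effect on logit dynamics or on identical agents. Under replicator dynamics, however, the fraction $n$ of cooperators satisfies
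\[
\dot n=(\text{velocity for identical agents})+(\text{nonnegative coefficient})\times(\lambda-n).
\]
The model of Ref.~\cite{tss} has $\lambda=0$, so diversity never helps it out of the free-riding state, and the conjectured mechanism is absent from its replicator equations. Mixing rewards with sanctions can restore the mechanism.

Section~\ref{sec:model} defines the model. Section~\ref{sec:results} states the theorems, including those for other imitation rules and for finite populations. Section~\ref{sec:proofs} proves them, and Section~\ref{sec:disc} discusses their meaning and limits.

\section{Model}\label{sec:model}

\subsection{Economic context}

A norm can be upheld by approving of those who follow it or by disapproving of those who break it. If both produce the same payoff difference, a rational agent treats them alike. Standard models with identical agents accordingly give the same cooperation under both, and distinguish them by cost or welfare \cite{wang,han}.

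An imitator, however, compares her payoff with another person's. When sensitivities differ, it matters whose sensitivity enters that comparison. Under sanctions it is the free-rider's, and the free-riders who remain tend to be those who mind disapproval least. Under rewards it is the cooperator's, and the cooperators who remain tend to be those who value approval most.

\subsection{Model definition}

Agent $i$ cooperates ($\sigma_i=1$) or free-rides ($\sigma_i=0$) and has a fixed sensitivity $\theta_i$. Her utility is
\begin{equation}
u_i=-c\,\sigma_i+r\,n+(\sigma_i-1+\lambda)\,\theta_i\,s,\qquad 0\le\lambda\le1 .
\end{equation}
Thus $\lambda=0$ is a pure sanction, as in Ref.~\cite{tss}, and $\lambda=1$ is a pure reward. An agent who takes $n$ as given gains $\theta_is-c$ by cooperating, whatever $\lambda$ is.

The pressure $s=s(t,n)\ge0$ and the cost $c=c(t,n)$ may be any bounded functions, piecewise continuous in $t$ and uniformly Lipschitz in $n$. By the \emph{norm model} we mean the case of constant $c>0$ and $s=\alpha(t)n$, where $\alpha(t)\geq0$ is the external signal. The distribution $g$ of sensitivities has bounded support and mean $\Theta$. Contrarians, with $\theta<0$, are allowed. A cooperator of sensitivity $\theta$ earns more than a free-rider of sensitivity $\theta'$ by the amount
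\[
d(\theta,\theta')=\bigl(\lambda\theta+(1-\lambda)\theta'\bigr)s-c .
\]

\subsection{Evolutionary dynamics}

Among $N$ agents, $i$ adopts the action of each $j$ at rate $\phi(u_j-u_i)/N$, and changes action spontaneously at rate $\epsilon\ge0$. The imitation rule $\phi$ is nonnegative, nondecreasing and Lipschitz. Put $\psi(d)=\phi(d)-\phi(-d)$ and $d_\pm=\max(\pm d,0)$.

We call $\phi$ a \emph{replicator rule} if $\psi(d)=d$. The main example is proportional imitation, $\phi(d)=d_+$ \cite{schlag}, which is the rule of Ref.~\cite{tss}. A positive constant factor in $\psi$ can be removed by rescaling time and $\epsilon$.

We call $\phi$ \emph{balanced} if $\phi(d)+\phi(-d)=1$ for all payoff differences that occur. The Fermi rule $\phi(d)=1/(1+e^{-\beta d})$ \cite{szabo} is balanced. The \emph{linear rule} $\phi(d)=(1+d)/2$, used when $|d|\le1$ \cite{traulsen}, belongs to both classes.

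In the mean-field description, $x(t,\theta)\in[0,1]$ is the fraction of cooperators among agents of sensitivity $\theta$. Integrals over sensitivities are taken with respect to $g$, so $n=\int x$. The rate equations are
\begin{gather}
\dot x(\theta)=(1-x(\theta))\,\omega_+(\theta)-x(\theta)\,\omega_-(\theta),\label{eq:rate}\\
\omega_+(\theta)=\epsilon+\int x(\theta')\,\phi(d(\theta',\theta))\,g(d\theta'),\nonumber\\
\omega_-(\theta)=\epsilon+\int(1-x(\theta'))\,\phi(-d(\theta,\theta'))\,g(d\theta').\nonumber
\end{gather}
The right side is Lipschitz in the supremum norm and preserves $0\le x\le1$, so solutions are unique and global.

\section{Results}\label{sec:results}

\subsection{Setup}

A profile $x$ is \emph{sorted} if it is nondecreasing in $\theta$. \emph{All initial profiles are assumed sorted.} This includes the usual choice of initial actions independent of sensitivity. In a finite population, the initial cooperators form a uniformly random subset of a given size.

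Under a replicator rule, identical agents of sensitivity $\Theta$ obey $\dot n=f(t,n)$, where
\begin{equation}
f(t,n)=n(1-n)(\Theta s-c)+\epsilon(1-2n).
\end{equation}
Call $a$ a \emph{ceiling} if $f(t,a)\le0$ for all $t$, and call $b$ a \emph{floor} if $f(t,b)\ge0$ for all $t$. Identical agents cannot rise through a ceiling or fall through a floor. A signal is subthreshold when some ceiling lies below some floor.

A diverse population shows \emph{subthreshold switching} if there are a ceiling $a$ and a floor $b>a$ such that each of $n(t)<a$ and $n(t)>b$ occurs at arbitrarily late times. This is the effect that the barrier-lowering mechanism of Refs.~\cite{tessone06,tss} produces.

\subsection{The direction of the effect of diversity}

We first compare diversity with noise. If sensitivities are redrawn from $g$ at every comparison, pure sanctions and pure rewards both give the \emph{annealed} equation
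\begin{equation}\label{eq:ann}
\dot n=n(1-n)\int\psi(\theta s-c)\,g(d\theta)+\epsilon(1-2n).
\end{equation}

\begin{theorem}\label{th:order}
Let $n_{\rm S}$ and $n_{\rm R}$ be the cooperation levels in \eqref{eq:rate} for $\lambda=0$ and $\lambda=1$. Let $n_{\rm A}$ solve \eqref{eq:ann}, and let all three have the same initial value. For every imitation rule and all $g,s,c,\epsilon$,
\[
n_{\rm S}(t)\le n_{\rm A}(t)\le n_{\rm R}(t)\qquad\text{for all }t\ge0 .
\]
\end{theorem}

For a replicator rule, \eqref{eq:ann} is the equation for identical agents, and we can treat every $\lambda$.

\begin{theorem}\label{th:force}
For a replicator rule, the covariance $K(t)=\int(\theta-\Theta)\,x$ is nonnegative and
\begin{equation}\label{eq:force}
\dot n=f(t,n)+s\,K\,(\lambda-n).
\end{equation}
The population never rises through a ceiling $a\ge\lambda$ and never falls through a floor $b\le\lambda$. Subthreshold switching therefore requires $a<\lambda<b$, and is impossible for $\lambda=0$ and for $\lambda=1$.

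Conversely, suppose that a rule has the following property in the norm model with $\lambda=0$ and $\alpha=c=1$: for every $g$ and every initial profile, diverse agents never cooperate more than identical agents with the same $\Theta$ and $n(0)$. Then $\psi$ is linear.
\end{theorem}

For example, take $\lambda=0$, $c=1$, $\Theta=2$, $|\alpha(t)-1|\le0.05$ and $\epsilon\le0.1$. This covers the parameters of the driven replicator simulations shown in Ref.~\cite{tss}. Here $f(t,1/4)<-0.03$. A population that starts with at most a quarter of cooperators therefore never exceeds that level, whatever the width or shape of $g$.

\subsection{Finite populations}

A finite population can cross a barrier by chance. For balanced rules, the ordering of Theorem~\ref{th:order} extends to these rare events. Fix $\theta_1,\dots,\theta_N$ with average $\Theta$, and let $k_{\rm S}(t)$ and $k_{\rm R}(t)$ count the cooperators for $\lambda=0$ and $\lambda=1$. The annealed count $k_{\rm A}$ is the birth and death chain with upward and downward rates
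\[
(N-k)\Bigl(\epsilon+\frac kN\,\bar p\Bigr),\qquad
k\Bigl(\epsilon+\frac{N-k}N(1-\bar p)\Bigr),\qquad
\text{where }\ \bar p=\frac1N\sum_i\phi(\theta_is-c).
\]

\begin{theorem}\label{th:finite}
\textup{(a)} For a balanced rule, any $N$ and equal initial counts, the three processes can be coupled so that $k_{\rm S}(t)\le k_{\rm A}(t)\le k_{\rm R}(t)$ for all $t$.

\textup{(b)} Use the linear rule. Let $I$ be an interval such that, for $\theta\in I$, the quantity $\theta s-c$ lies in $[-1,1]$ and is nondecreasing in $n$. For all $T$ and $l$, the probability $\Pr(k_{\rm S}(T)\ge l)$ is Schur-concave on $I^N$, and $\Pr(k_{\rm R}(T)\ge l)$ is Schur-convex. That is, every mean-preserving spread of the sensitivities weakly lowers the first and weakly raises the second.

\textup{(c)} Use a replicator rule with $\lambda=0$, $\epsilon>0$ and $|\theta_i|\le B$. Suppose that $f(t,n)\le-\gamma<0$ for all $t$ and all $n\in[a,a']$, where $n(0)\le a<a'$. Then
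\[
\Pr\bigl(n(t)\ge a'\text{ for some }t\le T\bigr)\le C(1+T)e^{-N/C}.
\]
The constant $C$ depends only on $\phi,\epsilon,B,\gamma,a'-a$ and the bounds on $s$ and $c$.
\end{theorem}

Part (a) orders fixation probabilities and stationary distributions under the Fermi rule at every selection strength. In the norm model, the monotonicity hypothesis in (b) means that there are no contrarians.

\subsection{Strong diversity}

From now on we use the norm model and write $\theta=\Theta+\Delta\xi$. The variable $\xi$ has a fixed bounded distribution with mean $0$ and variance $1$, so $\Delta$ measures diversity.

\begin{theorem}\label{th:share}
Use a replicator rule with $\epsilon>0$ and $0<\alpha_0\le\alpha(t)\le\alpha_1$. Solutions of \eqref{eq:rate} satisfy
\[
\limsup_{t\to\infty}|n(t)-\lambda|\le
\begin{cases}C\Delta^{-1},&0<\lambda<1,\\ C\Delta^{-1/3},&\lambda\in\{0,1\},\end{cases}
\]
where $C$ is independent of $\Delta$, of the initial profile, and of the signal within these bounds.
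\end{theorem}

The limit $\lambda$ does not depend on the cost, the mean sensitivity, the strength of the norm or the shape of the distribution. In particular, with enough diversity a weak reward produces almost full cooperation, while a strong sanction produces almost none.

\subsection{Dynamics under driving}

Let $f_0(n)=n(1-n)(\Theta n-c)+\epsilon(1-2n)$ be the velocity for identical agents at $\alpha=1$. Resonance appears when the reward share equals the unstable zero of $f_0$.

\begin{theorem}\label{th:res}
Use a replicator rule with $\epsilon>0$. Suppose that $0<\lambda<1$ and $f_0(\lambda)=0<f_0'(\lambda)$.

\textup{(a)} For $\alpha=1$ and each $\Delta\geq 0$, \eqref{eq:rate} has exactly one stationary profile $x^*$ with $n=\lambda$. Let $K^*$ be its covariance. The function
\[
\Gamma(\Delta)=\lambda K^*-f_0'(\lambda)
\]
is continuous, is negative at $\Delta=0$, and tends to $+\infty$ as $\Delta\to\infty$.

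\textup{(b)} If $\Gamma>0$, then $x^*$ is locally asymptotically stable in $L^1(g)$. Let $\alpha(t)=1+\delta\cos\Omega t$ with $\Omega>0$, and put $Q=\Theta\lambda^2(1-\lambda)$. For small $\delta>0$, solutions that start near $x^*$ satisfy, after a transient,
\begin{equation}\label{eq:lin}
n(t)=\lambda+\delta\,Q\operatorname{Re}\frac{e^{i\Omega t}}{\Gamma+i\Omega}+O(\delta^2).
\end{equation}

\textup{(c)} If also $\Gamma^2+\Omega^2<f_0'(\lambda)^2$, these solutions show subthreshold switching for all small $\delta>0$.
\end{theorem}

The hypothesis can be met for every $\lambda\in(0,1)$. Choose $\Theta$ so that $f_0(\lambda)=0$. As $\epsilon\to0$, we have $\Theta\to c/\lambda$ and $f_0'(\lambda)\to c(1-\lambda)>0$. By (a), $\Gamma$ takes arbitrarily small positive values. Together with Theorem~\ref{th:force}, this gives a dichotomy: \emph{for any replicator rule and any law of $\xi$, there are parameters with subthreshold switching if and only if $0<\lambda<1$.}

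By \eqref{eq:lin}, the spectral amplification factor $R=4|\langle ne^{i\Omega t}\rangle_t|^2/\delta^2$ has the weak-signal limit
\begin{equation}
R=\frac{Q^2}{\Gamma(\Delta)^2+\Omega^2}.
\end{equation}
It approaches $Q^2/\Omega^2$ just above the largest zero of $\Gamma$, and tends to zero for large $\Delta$. For identical agents in either stable state, the same limit is bounded uniformly in $\Omega$, because the cubic $f_0$ has simple zeros. Slow signals therefore give an arbitrarily high peak at intermediate diversity.

As an example, take $\phi(d)=d_+$, $c=1$, $\Theta=2$, $\lambda=1/2$, $0<\epsilon<1/4$ and $\xi=\pm1$. Stationarity reads $(K^*)^2+8\epsilon K^*=\Delta^2/4$, so
\[
\Gamma=\tfrac12\Bigl(\sqrt{16\epsilon^2+\Delta^2/4}-1\Bigr).
\]

Theorem~\ref{th:res} concerns solutions near one state. Close to the onset of bistability we can describe all solutions.

\begin{theorem}\label{th:normal}
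Let $\phi(d)=d_+$, $c=1$, $\Theta=2$ and $\lambda=1/2$. Fix $D\ge0$ and a bounded, piecewise continuous function $A$. For small $\eta>0$ set
\[
\epsilon=\tfrac14-\eta^2,\qquad \Delta=\eta D,\qquad \alpha(t)=1+\eta^3A(\eta^2t).
\]
From every sorted initial profile, after a transient, $z=(n-\frac12)/\eta$ satisfies
\begin{equation}\label{eq:normal}
\frac{dz}{d\tau}=\Bigl(2-\frac{D^2}{16}\Bigr)z-2z^3+\frac{A(\tau)}4+O(\eta),\qquad\tau=\eta^2t .
\end{equation}
\end{theorem}

This is a double well whose barrier is lowered by diversity. Take a square wave $A=\pm A_0$ with $A_0$ small, then a long period, then $\eta$ small. At $D=0$, the oscillation within a well has amplitude close to $A_0/16$. At $D^2=32$, every solution swings between values close to $\pm A_0^{1/3}/2$. For fixed $D\ge8$, eventually $|z|\le A_0/8+O(\eta)$.

\section{Analytical approach}\label{sec:proofs}

We repeatedly use Chebyshev's inequality: two nondecreasing functions of the same variable have nonnegative covariance. The letter $C$ denotes constants that may change from line to line.

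\subsection{Sorting: proofs of Theorems~\ref{th:order} and \ref{th:force}}

Since $s\ge0$, the difference $d$ is nondecreasing in both arguments. Hence $\omega_+$ is nondecreasing in $\theta$ and $\omega_-$ is nonincreasing. For $\theta_1<\theta_2$, the gap $w=x(\theta_2)-x(\theta_1)$ satisfies
\begin{align*}
\dot w={}&-\bigl[\omega_+(\theta_2)+\omega_-(\theta_2)\bigr]w
+(1-x(\theta_1))\bigl[\omega_+(\theta_2)-\omega_+(\theta_1)\bigr]\\
&+x(\theta_1)\bigl[\omega_-(\theta_1)-\omega_-(\theta_2)\bigr].
\end{align*}
The last two terms are nonnegative. Thus a sorted profile stays sorted, and $K\ge0$.

Integrating \eqref{eq:rate} gives
\begin{equation}\label{eq:agg}
\dot n=\epsilon(1-2n)+\iint x(\theta)(1-x(\theta'))\,\psi(d(\theta,\theta')).
\end{equation}
For $\lambda=0$ the double integral is $n\int(1-x)\psi(\theta s-c)$. As $x$ and $\psi$ are nondecreasing, this is at most $n(1-n)\int\psi(\theta s-c)$. For $\lambda=1$ it is $(1-n)\int x\,\psi(\theta s-c)$, which is at least the same quantity. The comparison principle for the scalar Lipschitz equation \eqref{eq:ann} proves Theorem~\ref{th:order}.

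For a replicator rule, insert into \eqref{eq:agg} the identities
\[
\int\theta x=n\Theta+K,\qquad\int\theta(1-x)=(1-n)\Theta-K .
\]
The coefficient of $sK$ is $\lambda(1-n)-(1-\lambda)n=\lambda-n$. This proves \eqref{eq:force}, a covariance identity in the spirit of Price's equation \cite{price}.

If $a\ge\lambda$ is a ceiling and $n>a$, then $\dot n\le f(t,n)\le C(n-a)$. By Gr\"onwall's inequality, $n$ cannot rise through $a$. The argument for floors is symmetric.

For the converse, start from $x\equiv1/2$ and compare initial velocities. This gives $\int\psi(\theta/2-1)\le\psi(\Theta/2-1)$ for every $g$, so $\psi$ is concave. An odd concave function is also convex, and hence linear. \qed

\subsection{Finite populations: proof of Theorem~\ref{th:finite}}

Exchange the two actions and replace $\theta$, $c(t,n)$, $s(t,n)$ by $-\theta$, $-c(t,1-n)$, $s(t,1-n)$. This turns $\lambda$ into $1-\lambda$ and preserves the hypotheses of (a) and (b). It therefore suffices to treat $\lambda=0$.

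Order the agents so that $\theta_1\le\dots\le\theta_N$. Let $S$ be the set of cooperators and $k=|S|$. We write $S+i$ and $S-i$ for adding and removing an agent. A free-rider $i$ starts to cooperate at rate $U_i$, and every cooperator stops at rate $V(S)$, where
\[
U_i=\epsilon+\frac kN\,p_i,\qquad p_i=\phi(\theta_is-c),\qquad
V(S)=\epsilon+\frac1N\sum_{i\notin S}\phi(c-\theta_is).
\]

\emph{Part (a).} Call a nonnegative set function $\pi$ sorted if $\pi(E+j)\ge\pi(E+i)$ whenever $i<j$ and $i,j\notin E$. This is a case of the transposition ordering of Ref.~\cite{hps}. The function $V$ is sorted, and so is any product of sorted functions.

For a balanced rule the total jump rate is $\epsilon N+k(N-k)/N$, which depends only on $k$. Let $\pi_t$ be the conditional law of $S(t)$ given the history of $k$ up to time $t$. Waiting reveals nothing about $S$, so $\pi_t$ is constant between jumps. At an upward or a downward jump, Bayes' rule replaces it by a multiple of, respectively,
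\[
\pi^+(S)=\sum_{l\in S}\pi(S-l)\,U_l,\qquad
\pi^-(S)=\sum_{l\notin S}\pi(S+l)\,V(S+l).
\]
The rates are evaluated just before the jump.

Both operations preserve sorting. To see this, compare $S=E+j$ with $S=E+i$. In $\pi^+$, the terms with $l\in E$ are ordered because $\pi$ is sorted, and the remaining terms satisfy $\pi(E)U_j\ge\pi(E)U_i$. In $\pi^-$, the terms with $l\ne i,j$ are ordered because $\pi V$ is sorted, and the remaining terms both equal $(\pi V)(E+i+j)$.

The initial law is uniform, so $\pi_t$ is always sorted. Hence $\pi_t(i\notin S)$ is nonincreasing in $i$, and the upward intensity of $k$ given its own history satisfies
\[
\sum_i\pi_t(i\notin S)\,U_i\le\frac{N-k}{N}\sum_iU_i .
\]
The right side is the upward rate of $k_{\rm A}$ at the same count, and the total rates agree. Let the two counts move independently while they differ. While they agree, give them a common jump clock, and let $k_{\rm S}$ move up only if $k_{\rm A}$ does. Since jumps have size one, $k_{\rm S}\le k_{\rm A}$ for all time. Joining this coupling with its mirror image along $k_{\rm A}$ proves (a).

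\emph{Part (b).} Construct the process as follows. Each unordered pair meets at rate $1/N$ and draws a uniform number $u\in[0,1]$. If their actions differ and $i$ is the free-rider, both cooperate when $u<p_i$, and both free-ride otherwise. Each agent also resets her action to a fair coin at rate $2\epsilon$. Since $p_i$ is nondecreasing in $k$, this construction preserves inclusion. Therefore
\[
v_t(S)=\Pr\bigl(k(T)\ge l\mid S(t)=S\bigr)
\]
is nondecreasing under inclusion. We claim that
\begin{equation}\label{eq:anti}
v_t(E+i)\ge v_t(E+j)\qquad(i<j,\ \ i,j\notin E).
\end{equation}

Run two processes $X$ and $Y$ from $E+i$ with the same randomness, exchanging the sensitivities of $i$ and $j$ in $Y$. Consider the first time at which, in either process, it is no longer true that $i$ cooperates and $j$ free-rides. Before then, every common free-rider is at least as sensitive in $X$ as in $Y$. Hence $Y\subset X$ up to and including that time.

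An event changes at most one action in each process. So at that time one of $X,Y$ is invariant under the transposition $\varsigma$ of $i$ and $j$, and thus $\varsigma Y\subset X$. The process $\varsigma Y$ has the original sensitivities and started from $E+j$. From then on, couple it monotonically with $X$. Its size never exceeds $|X|$, which proves \eqref{eq:anti}.

Let $\Phi=\Pr(k(T)\ge l)$, a smooth symmetric function of the sensitivities. Let $P_t$ be the law of $S(t)$. It is sorted, being an average of the $\pi_t$. Differentiating the generator and applying Duhamel's formula gives
\[
\frac{\partial\Phi}{\partial\theta_j}=\int_0^T\sum_{S\not\ni j}P_t(S)\,\frac{s(t,|S|/N)}{2N}\,G_j(S)\,dt,
\]
where $G_j(S)=\sum_{h\in S}[v_t(S+j)-v_t(S-h)]\ge0$.

Take $i<j$ and $E$ containing neither. By \eqref{eq:anti}, $G_j(E)\le G_i(E)$ and $G_j(E+i)\le G_i(E+j)$. Also $P_t(E+i)\le P_t(E+j)$. Thus $\partial\Phi/\partial\theta_j\le\partial\Phi/\partial\theta_i$ whenever $\theta_j\ge\theta_i$. For a smooth symmetric function, this is the Schur--Ostrowski criterion for Schur-concavity \cite{moa}.

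\emph{Part (c).} We use a standard exponential drift estimate (compare Ref.~\cite{hajek}). The total jump rate is at most $\Lambda N$ for some constant $\Lambda$. Let an observable $Y$ have jumps of size at most $1/N$. Suppose that, until a stopping time, its drift is at most $-\gamma'<0$ whenever $Y\in[y_0,y_1]$.

Put $h=\min(1,\gamma'/\Lambda)$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the drift of $e^{hN(Y-y_0)}$ is nonpositive on $[y_0,y_1]$. Below $y_0$ it is at most $2\Lambda N$. If $Y(0)\le y_0$, Dynkin's formula and Markov's inequality bound the probability of reaching $y_1$ by time $T$, and no later than the stopping time, by
\begin{equation}\label{eq:drift}
(1+2\Lambda NT)\,e^{-hN(y_1-y_0)} .
\end{equation}

For $1\le j<N$, let $Z_j=N^{-1}\sum_iw_i\sigma_i$ with $w_i=\mathbf 1_{i\le j}-j/N$. We have $\sum_iw_i=0$ and $w_i(U_i-U_j)\le0$. So the drift of $Z_j$ satisfies
\[
\frac1N\sum_iw_i\bigl[(1-\sigma_i)U_i-\sigma_iV\bigr]\le-(U_j+V)Z_j ,
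\]
which is at most $-2\epsilon Z_j$ when $Z_j\ge0$.

Choose $\zeta>0$ with $2B\zeta\sup s\le\gamma/2$. Hoeffding's inequality for sampling without replacement gives $\Pr(Z_j(0)>\zeta/2)\le e^{-N\zeta^2/2}$. Apply \eqref{eq:drift} on $[\zeta/2,\zeta]$ and sum over $j$. All the $Z_j$ then stay below $\zeta$ up to time $T$, except with probability at most $C(1+T)e^{-N/C}$.

While they do, summation by parts gives
\[
K=\frac1N\sum_i\theta_i(\sigma_i-n)=-\sum_{j<N}(\theta_{j+1}-\theta_j)Z_j\ge-2B\zeta .
\]
The drift of $n$ is $f-snK$, by the computation that gave \eqref{eq:force}. It is therefore at most $-\gamma/2$ on $[a,a']$. Applying \eqref{eq:drift} to $n$ completes the proof. \qed

\subsection{Strong diversity: proof of Theorem~\ref{th:share}}

We need a lower bound on $K$. Regard $x$ as a function of $\xi$ and put
\[
J=\int\xi x=K/\Delta,\qquad\nu=n(1-n),\qquad\rho=J/\nu .
\]
Since $\epsilon>0$, we have $\nu>0$ for $t>0$. The quantity $\rho$ is the mean of $\xi$ among cooperators minus its mean among free-riders. Hence $0\le\rho\le2\|\xi\|_\infty$.

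\begin{lemma}\label{lem}
There are constants $\gamma_0,C_0>0$, independent of $\Delta$, such that
\[
\dot\rho\ge s\Delta(\gamma_0-C_0\rho)-C_0/\nu .
\]
\end{lemma}

\begin{proof}
Let $M=\int\xi_+=\int\xi_->0$. We first show that sorted profiles satisfy
\begin{equation}\label{eq:l1}
\|x-n\|_1\le2J/M .
\end{equation}
Such a profile is a mixture of indicators of upper sets $E$, so it suffices to treat one indicator, of mass $p\in(0,1)$. For it, $\|x-n\|_1=2p(1-p)$ and $J=p(1-p)(\mu_1-\mu_0)$. Here $\mu_1\ge0\ge\mu_0$ are the means of $\xi$ on $E$ and on its complement. Either $\xi\ge0$ on $E$, and then $\mu_1\ge M$, or $\xi\le0$ on the complement, and then $-\mu_0\ge M$. This proves \eqref{eq:l1}.

A replicator rule satisfies $0\le\phi(d)-d_+\le\phi(0)$. With $\ell=\lambda\xi+(1-\lambda)\xi'$, it follows that $\phi(\pm d)=s\Delta\ell_\pm+O(1)$. Multiplying \eqref{eq:rate} by $\xi$ and integrating gives
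\[
\dot J=-2\epsilon J+s\Delta\iint x(\xi)(1-x(\xi'))\,H+O(\nu),\qquad H=\xi'\ell_+-\xi\ell_- .
\]

Set $\gamma_0=\iint H$. Both terms of $H$ have nonnegative integral, by Chebyshev's inequality. If $\lambda<1$, the average of $\ell_+$ over $\xi$ is strictly increasing for $\xi'\ge0$, so the first integral is positive. If $\lambda=1$, the second equals $\int\xi_-^2>0$. Thus $\gamma_0>0$.

By \eqref{eq:l1}, the double integral in $\dot J$ is at least $\nu\gamma_0-CJ$. Hence $\dot J/\nu\ge s\Delta(\gamma_0-C\rho)-C$. Equation \eqref{eq:force} gives $|\dot\nu/\nu|\le C+s\Delta\rho+\epsilon/\nu$. The lemma follows from $\dot\rho=\dot J/\nu-\rho\dot\nu/\nu$ and the boundedness of $\rho$.
\end{proof}

Choose $\zeta\in(0,1/2)$, independent of $\Delta$, so that $f\ge\epsilon/2$ on $[0,\zeta]$ and $f\le-\epsilon/2$ on $[1-\zeta,1]$. Also require $\zeta\le\lambda$ if $\lambda>0$, and $\zeta\le1-\lambda$ if $\lambda<1$. By \eqref{eq:force}, eventually $n\ge\zeta$ if $\lambda>0$, and $n\le1-\zeta$ if $\lambda<1$. We consider only these later times. With $F=\sup|f|$, the distance $y=|n-\lambda|$ satisfies
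\begin{equation}\label{eq:y}
\dot y\le F-s\Delta\nu\rho\,y .
\end{equation}

Put $y_*=L\Delta^{-1/3}$, where $L$ is a constant chosen below, and take $\Delta$ large. Whenever $y\ge y_*$ we have $s\ge\alpha_0y_*$ and $\nu\ge\zeta y_*$. Since $y_*^2\Delta\to\infty$, we then also have $C_0/\nu\le s\Delta\gamma_0/2$. In this region, Lemma~\ref{lem} gives
\[
\dot\rho\ge\alpha_0y_*\Delta\gamma_0/4\qquad\text{whenever }\rho\le\rho_0:=\gamma_0/(4C_0).
\]

So during any stay in $\{y\ge y_*\}$, we have $\rho\ge\rho_0$ after a time $t_1=O(1/(y_*\Delta))$. For the rest of the stay, \eqref{eq:y} gives $\dot y\le F-\alpha_0\zeta\rho_0L^3$. Choose $L$ to make this at most $-1$. The first stay then ends in finite time. Every later stay starts at $y_*$ and remains below $y_*+Ft_1=O(\Delta^{-1/3})$.

If $0<\lambda<1$, we have the stronger bounds $s\ge\alpha_0\zeta$ and $\nu\ge\zeta^2$. The same argument works with $y_*=L/\Delta$ and $t_1=O(1/\Delta)$. Bounded values of $\Delta$ are covered by enlarging $C$. \qed

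\subsection{Dynamics with driving: proofs of Theorems~\ref{th:res} and \ref{th:normal}}

\emph{Theorem~\ref{th:res}(a).} Freeze the pressure at $s=\lambda$, and call the resulting right side of \eqref{eq:rate} $\mathcal F(x)$. It is a quadratic map on $L^1(g)$. The algebra leading to \eqref{eq:force} gives, for every $x\in L^1(g)$,
\begin{equation}\label{eq:frozen}
\int\mathcal F(x)=q(n)+\lambda K(\lambda-n),\qquad q(n)=n(1-n)(\Theta\lambda-c)+\epsilon(1-2n).
\end{equation}
The polynomial $q$ has degree at most two, with $q(0)>0>q(1)$ and $q(\lambda)=0$. So $q$ has the sign of $\lambda-n$ on $[0,1]$, and $q'(\lambda)<0$. Since $f_0'(\lambda)=q'(\lambda)+\Theta\lambda(1-\lambda)$, we also get $\Theta>0$ and $Q>0$.

The profiles with $\mathcal F(x)=0$ are the fixed points of the order-preserving map $x\mapsto\omega_+/(\omega_++\omega_-)$. Iterating this map from $0$ and from $1$ gives a least and a greatest fixed point. Every fixed point is sorted, so it has $K\ge0$, and \eqref{eq:frozen} forces $n=\lambda$. The least and greatest fixed points thus have the same integral, and they coincide. This proves existence and uniqueness of $x^*$.

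Let $\Delta_j\to\Delta$. The corresponding profiles are monotone in $\xi$. By Helly's theorem, every subsequence has a pointwise convergent subsequence. Its limit is a fixed point by dominated convergence, so it equals $x^*$. Hence $K^*$ is continuous in $\Delta$, and it vanishes at $\Delta=0$. Lemma~\ref{lem} with $\dot\rho=0$ gives $\rho\ge\gamma_0/(2C_0)$ for large $\Delta$. Therefore $K^*=\Delta\lambda(1-\lambda)\rho\to\infty$.

\emph{Theorem~\ref{th:res}(b).} The derivative of $\mathcal F$ at $x^*$ is
\begin{align*}
(\mathcal Lw)(\theta)={}&-\bigl[\omega_+^*(\theta)+\omega_-^*(\theta)\bigr]w(\theta)\\
&+\int\bigl[(1-x^*(\theta))\phi(d(\theta',\theta))+x^*(\theta)\phi(-d(\theta,\theta'))\bigr]w(\theta')\,g(d\theta').
\end{align*}
Differentiating \eqref{eq:frozen} shows that $\int\mathcal Lw=-\mu\int w$, where $\mu=\lambda K^*-q'(\lambda)>0$. The integral kernel of $\mathcal L$ is nonnegative, so
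\[
\int\operatorname{sgn}(w)\,\mathcal Lw\le\int\mathcal L|w|=-\mu\|w\|_1 .
\]

Now restore $s=\alpha(t)n$. Put $m=n-\lambda$ and $y=\|x-x^*\|_1$, so that $|m|\le y\le1$ and $|K-K^*|\le Cy$. The true velocity differs from $\mathcal F(x)$ by at most $C(|m|+\delta)$. This fact and \eqref{eq:force} give, for almost every $t$,
\begin{align}
\dot y&\le-\mu y+C_1(y^2+|m|+\delta),\nonumber\\
\dot m&=-\Gamma m+\delta Q\cos\Omega t+O(y^2+\delta y).\label{eq:m}
\end{align}

For $\Gamma>0$, set $W=|m|+\Gamma y/(2C_1)$. Then $\dot W\le-c_1W+C(W^2+\delta)$ for some $c_1>0$. At $\delta=0$ this proves local asymptotic stability. For small $\delta$ and small $W(0)$, it gives $y=O(\delta)$ after a transient. The error in \eqref{eq:m} is then $O(\delta^2)$, and solving this linear equation gives \eqref{eq:lin}.

\emph{Theorem~\ref{th:res}(c).} Choose $h$ with $Q/f_0'(\lambda)<h<Q/\sqrt{\Gamma^2+\Omega^2}$. We have
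\[
f(t,\lambda\pm h\delta)=\delta\bigl(\pm hf_0'(\lambda)+Q\cos\Omega t\bigr)+O(\delta^2).
\]
For small $\delta$, the level $\lambda-h\delta$ is therefore a ceiling and $\lambda+h\delta$ is a floor. By \eqref{eq:lin}, the solution eventually passes beyond both in every period. \qed

\medskip
\emph{Theorem~\ref{th:normal}.} With $m=n-1/2$, equation \eqref{eq:force} reads
\begin{equation}\label{eq:half}
\dot m=2m(\eta^2-m^2)+2\eta^3A\,n^2(1-n)-sKm .
\end{equation}
Since $K\ge0$, eventually $m=O(\eta)$. Then $s=1/2+O(\eta)$ and $d=s(\theta+\theta')/2-1=O(\eta)$. Thus $\dot x=\epsilon(1-2x)+O(\eta)$, and eventually $x=1/2+O(\eta)$ uniformly in $\theta$.

Here $d$ is symmetric in its arguments, so \eqref{eq:rate} becomes
\[
\dot x(\theta)=\epsilon(1-2x(\theta))+\frac14\Bigl(\frac{s(\theta+\Theta)}2-1\Bigr)+O(\eta^2).
\]
Multiplying by $\theta-\Theta$ and integrating gives $\dot K=-2\epsilon K+\Delta^2/16+O(\eta^3)$. After a further transient, $K=\Delta^2/8+O(\eta^3)$, and hence $sK=\eta^2D^2/16+O(\eta^3)$. Substituting into \eqref{eq:half} and dividing by $\eta^3$ gives \eqref{eq:normal}. \qed

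\section{Discussion and conclusion}\label{sec:disc}

Under mean-field best response, permanent diversity acts like noise. Under imitation it also sorts the population, and the sorting favors the action to which the diverse payoffs are attached. For replicator dynamics, sorting is the whole effect of diversity. It pushes cooperation down under sanctions, up under rewards, and toward $\lambda$ under a mixture. Subthreshold switching needs help in both directions, so it needs both kinds of incentive.

Our theorems leave the logit analysis of Ref.~\cite{tss} intact, but show that its mechanism does not carry over to the replicator rate equations. We have not reproduced the discrete-time simulations of that paper, and we do not claim that $R$ is monotone in diversity at $\lambda=0$. A peak could, for instance, accompany the loss of the cooperative state. Normalization may also matter, since the explicit rates in Ref.~\cite{tss} contain a prefactor that decreases with diversity. Multiplying the imitation rates by $\kappa$ is equivalent, up to a change of time scale, to replacing $\epsilon$ by $\epsilon/\kappa$. By Theorem~\ref{th:order}, any cooperation level reached in this way is also reached by identical agents with the same $\kappa$ and $\epsilon$.

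For policy, Theorems~\ref{th:order} and \ref{th:finite}(a) give a recommendation that requires no knowledge of the distribution of sensitivities. Whatever cooperation a schedule $\alpha(t)$ achieves as a sanction, the same schedule achieves at least as much as a reward. This compares incentives of equal strength, and leaves aside the cost of providing them.

The results assume, as Ref.~\cite{tss} does, a well-mixed population whose members compare perceived utilities. We have not treated sparse networks or more than two actions. The assumption on comparisons suggests an experiment: assign subjects different incentive multipliers and vary $\lambda$, keeping each subject's own gain from cooperating fixed. Logit learning predicts no change. Proportional imitation with some noise predicts that, in a large and sufficiently diverse group, the fraction of cooperators settles near $\lambda$.

\end{document}
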